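\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Ass}[Th]{Assumption}
\newtheorem{rmk}[Th]{Remark}

\begin{document}
\title{Phantom Factors in Outperformance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The outperformance matrix of $n$ stocks records, for every pair, how often one return exceeded the other over $T$ dates. Its outlying eigenvalues have been read as skew-symmetric factors of relative performance. We ask what the spectrum looks like when no stock outperforms any other, but the returns share ordinary risk factors. Although the matrix then has mean zero, it has outliers, which we call phantom factors. A weak risk factor produces a phantom exactly when its strength exceeds an explicit threshold. Long samples do not remove the effect: for Gaussian returns and $T/n\to\infty$, the threshold is $\pi/(2\sqrt3-3)\approx6.77$ times the idiosyncratic variance. This is the first of an infinite sequence of phase transitions, all of which we locate. Between transitions, one risk factor with strength $n^\alpha$ and continuously distributed loadings gives $\lceil1/(1-\alpha)\rceil$ outlying pairs, and a pervasive one gives an unbounded number. The plane of a simple bounded phantom has one axis correlated with the loadings and one axis of pure sampling noise, which distinguishes it from the plane of a signal.
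\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

Pairwise comparisons are often obtained from repeated measurements of the same units. Given returns $r_{t\ell}$ of $n$ stocks on $T$ dates, the \emph{outperformance matrix} is
\begin{equation}\label{eq:X}
(X_n)_{k\ell}=\frac1T\sum_{t=1}^T\sign(r_{tk}-r_{t\ell}).
\end{equation}
With voters in place of dates and candidates in place of stocks, it is the matrix of majority margins.

\citet{BEF} develop spectral inference for skew-symmetric data that consist of a signal $\sum_j\theta_j(u_jv_j^\top-v_ju_j^\top)$ and noise with independent entries. They apply it to \eqref{eq:X} for the S\&P~500 and find ten pairs of eigenvalues outside a fitted semicircle. The second and third eigenplanes are related to industry sectors. Sectors, however, are best known as a source of comovement, and comovement does not make one stock beat another more than half of the time. This raises a question: \emph{can an outperformance matrix have factors when there is no outperformance?}

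In this paper, we answer the question for the classical factor model
\begin{equation}\label{eq:model}
r_{t\ell}=\delta_n\beta_\ell^\top f_t+\eps_{t\ell},
\end{equation}
where $f_t\in\R^d$ are symmetrically distributed risk factors, $\beta_\ell$ are loadings, and $\eps_{t\ell}$ are i.i.d. Every pairwise comparison is a fair coin toss, so $\E X_n=0$. We show that $X_n$ nevertheless has outliers, and we call them \emph{phantom factors}. Their number depends on the strength $n\delta_n^2$ of the risk factors, that is, on the order of the spikes in the covariance matrix of returns.

The mechanism is as follows. A risk factor with loading vector $v$ increases the variance of $X_nv$. In a skew-symmetric matrix, additional noise in one direction has the form $yv^\top-vy^\top$ with a random vector $y$. This is exactly the form of a skew-symmetric factor.

\subsection{Phantom strength}

One phantom is always present. It gives $X_n$ a singular value asymptotic to $n/\sqrt{3T}$ when the risk factors are not pervasive. A risk factor of bounded strength adds another phantom if and only if its strength exceeds a threshold $h_*$, which we compute for every finite limit of $n/T$. For $T/n\to\infty$,
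\[
h_*=\frac1{12\Var\varphi(\eps)},
\]
where $\varphi$ is the density of $\eps_{t\ell}$. In this regime the bulk is a semicircle, and the bounded phantoms obey the same formula $\theta+\sigma^2/\theta$ as true signals. They shrink with $T$ at the same rate as the bulk, so more data do not make them less conspicuous.

Stronger risk factors produce more phantoms than there are risk factors. A new group separates from the bulk at each of the strengths $n^{1/2},n^{2/3},n^{3/4},\ldots$, and is associated with the polynomials of degree $2,3,4,\ldots$ in the loadings. We find the thresholds and outlier locations at every step. For pervasive factors, the number of phantoms of maximal order equals the number of points in the support of the loading distribution, and may be infinite.

\subsection{Phantom directions}

For a true signal of multiplicity one, the two canonical correlations between the estimated and population planes have the same positive limit \citep[Theorem~4.1]{BEF}. We show that a simple bounded phantom plane is instead correlated with a single deterministic direction. At the first transition, this direction is a principal component of the risk loadings. Such a plane can therefore display a clear sector pattern. When it is estimated again from an independent sample, one axis partly reappears and the other does not reappear at all.

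\subsection{Relation to existing theory}

The theorems of \citet{BEF} assume independent noise entries, and the authors list dependence among the extensions to be studied. Our results do not contradict those theorems. They show that the assumption matters at first order for \eqref{eq:X}.

Two features of the spectrum are already present for i.i.d.\ returns, and we regard them as background. The leading phantom reflects the sampling variation of average ranks, as in the statistic of \citet{Friedman}; see \citet{HT} for the corresponding decomposition of majority margins with fixed $n$. The bulk law belongs to the class of freely infinitely divisible laws obtained by \citet{Zhao} for skew-kernel matrices, and is related to the free tangent law of \citet{EL}. These works do not treat outliers caused by dependence between units, which are our subject.

Spectra of Spearman correlation matrices under latent dependence are studied by \citet{QLY} and \citet{BBES}. Those matrices are designed to estimate comovement, whereas comovement leaves no trace in $\E X_n$. The spurious factors of \citet{OW} come from nonstationarity, whereas our dates are i.i.d. The closest precedent for the sequence of transitions is \citet{MLHD}, who find polynomial spikes at similar exponents in the features of a neural network after one gradient step; see also \citet{Feldman} for entrywise transformations of spiked matrices.

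Our proofs use the decomposition of \citet{Hoeffding}, as \citet{BLR} do for Kendall's tau, and the finite-rank perturbation method for BBP transitions \citep{BBP,BGN}. Here the perturbation is made of the same noise as the bulk, and their dependence changes the threshold when $n/T$ does not vanish. We exclude further outliers with an inequality of \citet{BvH}.

\subsection{Outline of the paper}

Section~\ref{sec:setting} states the assumptions. Sections~\ref{sec:values} and~\ref{sec:vectors} describe the eigenvalues and the eigenplanes. Section~\ref{sec:num} evaluates the formulas at the dimensions of the S\&P~500 application, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\smallskip
\noindent\textit{Notation.} We write $\ii=\sqrt{-1}$, ${}^*$ for the adjoint, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For matrices, $O_\P$ and $o_\P$ refer to the spectral norm. Fourier coefficients are $\widehat\chi(m)=\int_0^1\chi(u)e^{-2\pi\ii mu}du$. All limits of random variables are in probability, as $n\to\infty$.

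\section{Setting}\label{sec:setting}

Let $X_n$ be given by \eqref{eq:X} and \eqref{eq:model}, with $d$ fixed and $\delta_n>0$. We use $f$ and $\eps$ for generic copies of $f_t$ and $\eps_{t\ell}$.

\begin{Ass}\label{ass:1}
The $\eps_{t\ell}$ are i.i.d.\ with distribution function $F$ and a positive density $\varphi$, and all derivatives of $F$ exist and are bounded. The $f_t$ are i.i.d.\ and independent of the $\eps_{t\ell}$. The vector $f$ has the same law as $-f$, identity covariance, finite moments of all orders, and a support with nonempty interior.
\end{Ass}

\begin{Ass}\label{ass:2}
The loadings $\beta_1,\ldots,\beta_n$ are deterministic. Their empirical distribution $\nu_n$ converges weakly to a compactly supported law $\nu$, and they all lie in $\supp\nu$. Moreover, $\gamma_n=\sqrt{n/T}\to\gamma\in[0,\infty)$.
\end{Ass}

\begin{rmk}
Only the daily ordering of returns enters $X_n$. A market factor with equal loadings and a common stochastic volatility can thus be added at no cost. Sectors correspond to a law $\nu$ supported on the coordinate vectors, and i.i.d.\ returns correspond to $\nu$ concentrated at zero.
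\end{rmk}

Each difference $r_{tk}-r_{t\ell}$ is symmetrically distributed, which gives $\E X_n=0$. We study the Hermitian matrix
\[
H_n=\ii\sqrt{T/n}\,X_n
\]
and its eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$. They come in opposite pairs, so we describe only the upper end of the spectrum. The next assumption specifies the strength of the risk factors.

\begin{Ass}\label{ass:3}
For some integer $q\geq1$, $\;n\delta_n^{2(q-1)}\to\infty$ and $n\delta_n^{2q}\to h\in[0,\infty)$.
\end{Ass}

Weak factors correspond to $q=1$. Every sequence with $\delta_n\leq n^{-c}$, $c>0$, has a subsequence that satisfies Assumption~\ref{ass:3}. Pervasive factors, $\delta_n=1$, are treated separately.

\section{Eigenvalue asymptotics}\label{sec:values}

We begin with the bulk and the first transition, and then increase the strength of the risk factors.

\subsection{Weak factors}

For $|g|<\pi/\gamma$, with $\pi/0=\infty$, set
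\begin{equation}\label{eq:R}
R(g)=\sum_{m\geq1}\frac{2g}{\pi^2m^2-\gamma^2g^2},\qquad \rho(g)=\frac1g+R(g).
\end{equation}
Thus $R(g)=g/3$ for $\gamma=0$, and $R(g)=(\gamma^2g)^{-1}-\gamma^{-1}\cot(\gamma g)$ otherwise. On $(0,\pi/\gamma)$ the function $\rho$ is strictly convex and diverges at both ends. Let $g_*$ be its minimizer and $\rho_*=\rho(g_*)$. Let $\mu$ be the probability measure with $R$-transform $R$. This means that $g_\mu(z)=\int(z-x)^{-1}\mu(dx)$ solves $\rho(g_\mu(z))=z$ for large $z$.

\begin{propo}\label{prop:bulk}
Suppose Assumptions~\ref{ass:1}, \ref{ass:2}, and~\ref{ass:3} hold. Then the empirical spectral distribution of $H_n$ converges weakly to $\mu$. The right endpoint of $\supp\mu$ is $\rho_*$.
\end{propo}

For $q=1$, let $h_1\geq\cdots\geq h_d$ be the eigenvalues of $h\Cov(\nu)$. They are the limiting variances of the principal components of the common part of returns, after cross-sectional demeaning. Define
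\begin{equation}\label{eq:omega}
\omega(g)=8g^2\sum_{m\geq1}\frac{\bigl|\E\bigl[\varphi(\eps)e^{2\pi\ii mF(\eps)}\bigr]\bigr|^2}{1-\gamma^2g^2/(\pi m)^2},
\qquad h_*=\frac1{\omega(g_*)}.
\end{equation}

\begin{Th}\label{thm:weak}
Suppose Assumptions~\ref{ass:1}, \ref{ass:2}, and~\ref{ass:3} hold with $q=1$. Set $s=\#\{a:h_a>h_*\}$. For $a\leq s$, let $g_a\in(0,g_*)$ solve $h_a\omega(g_a)=1$. Then, for every fixed $k\geq1$,
\[
\frac{\lambda_1}{\sqrt n}\longrightarrow\frac1{\sqrt3},\qquad
\lambda_{1+a}\longrightarrow\rho(g_a)>\rho_*\quad(1\leq a\leq s),\qquad
\lambda_{1+s+k}\longrightarrow\rho_*.
\]
\end{Th}

\paragraph*{\textit{Long samples.}}
For $\gamma=0$, the law $\mu$ is the semicircle law with variance $\sigma^2=1/3$, and $g_*=\sqrt3$. Parseval's identity gives $\omega(g)=4g^2\Var\varphi(\eps)$. Hence
\begin{equation}\label{eq:long}
h_*=\frac1{12\Var\varphi(\eps)},\qquad
\lambda_{1+a}\longrightarrow\theta_a+\frac{\sigma^2}{\theta_a},\qquad
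\theta_a=\sigma\sqrt{h_a/h_*}\qquad(a\leq s).
\end{equation}
These are the limits in \citet[Theorem~3.2]{BEF} for signals of strengths $\theta_a$. The limiting bulk and bounded outliers therefore cannot tell phantoms from signals. For Gaussian $\eps$ we get $h_*=\pi\Var(\eps)/(2\sqrt3-3)$, and for logistic $\eps$ we get $h_*=45\Var(\eps)/\pi^2$.

\subsection{Factors of growing strength}

Let $N_j$ be the dimension of the subspace of $L^2(\nu)$ formed by polynomials of degree at most $j$, and set $N_{-1}=0$. Choose real polynomials $p_1=1,p_2,\ldots$, orthonormal in $L^2(\nu)$, such that the first $N_j$ of them span this subspace. Write $j(a)=j$ if $N_{j-1}<a\leq N_j$. Define
\[
Q_a(f)=\frac1{j(a)!}\int p_a(\beta)(-\beta^\top f)^{j(a)}\,\nu(d\beta),\qquad
\chi_j(u)=2F^{(j)}(F^{-1}(u))-2\E F^{(j)}(\eps),
\]
and let $\Gamma(g)$ be the $N_q\times N_q$ matrix
\begin{equation}\label{eq:Gamma}
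\Gamma(g)_{ab}=\E[Q_a(f)Q_b(f)]\sum_{m\neq0}\frac{\overline{\widehat\chi_{j(a)}(m)}\,\widehat\chi_{j(b)}(m)}{1-\gamma g/(\pi m)}.
\end{equation}
Partition $\Gamma(g)$ into blocks according to $j(a)$, and denote the successive Schur complements by
\[
\Gamma_j=\Gamma_{j,j}-\Gamma_{j,<j}\Gamma_{<j,<j}^{-1}\Gamma_{<j,j},\qquad 0\leq j\leq q.
\]
Let $\omega_1(g)\geq\omega_2(g)\geq\cdots$ be the $N_q-N_{q-1}$ eigenvalues of $g^2\Gamma_q(g)$. Lemma~\ref{lem:Gamma} shows that, on $[0,g_*]$, the matrix $\Gamma(g)$ is positive definite and each $\omega_a$ increases strictly from zero.

\begin{Th}\label{thm:stairs}
Suppose Assumptions~\ref{ass:1}, \ref{ass:2}, and~\ref{ass:3} hold.
\begin{enumerate}
\item[(i)] The first $N_{q-1}$ eigenvalues diverge. For $0\leq j<q$ and $1\leq a\leq N_j-N_{j-1}$, the ratio $\lambda_{N_{j-1}+a}^2/(n\delta_n^{2j})$ converges to the $a$th largest eigenvalue of $\Gamma_j(0)$.
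\item[(ii)] Set $s=\#\{a:h\omega_a(g_*)>1\}$. For $a\leq s$, let $g_a\in(0,g_*)$ solve $h\omega_a(g_a)=1$. Then, for every fixed $k\geq1$,
\[
\lambda_{N_{q-1}+a}\longrightarrow\rho(g_a)>\rho_*\quad(1\leq a\leq s),\qquad
\lambda_{N_{q-1}+s+k}\longrightarrow\rho_*.
\]
\end{enumerate}
\end{Th}

For example, suppose that $\supp\nu$ has nonempty interior and $n\delta_n^2=n^\alpha$, where $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer. Then $q=\lceil1/(1-\alpha)\rceil$ and $h=0$, so the number of positive outliers is exactly
\[
N_{q-1}=\binom{d+q-1}{d}.
\]
At strength $n^{0.7}$, one risk factor gives four phantoms and three risk factors give twenty.

\subsection{Pervasive factors}

Let $N_\infty\leq\infty$ be the number of points in $\supp\nu$.

\begin{Th}\label{thm:strong}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $\delta_n=1$. For every fixed integer $1\leq j\leq N_\infty$, both $\lambda_j/\sqrt n$ and $\sqrt n/\lambda_j$ are $O_\P(1)$. If $N_\infty<\infty$, then $\lambda_{N_\infty+1}=O_\P(\log n)$.
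\end{Th}

\paragraph*{\textit{Testing for the number of factors.}}
The sequential Tracy--Widom test of \citet{BEF} rejects for large $n^{2/3}(\lambda_j-2\widehat\sigma)/\widehat\sigma$. Its variance estimator satisfies $\widehat\sigma^2\leq n^{-1}\Tr H_n^2$, and the right-hand side has mean at most one. By Theorem~\ref{thm:strong}, the test rejects at every fixed $j\leq N_\infty$ with probability tending to one. A single market factor with continuously distributed betas thus drives the estimated number of factors to infinity, although $\E X_n=0$.

\section{Eigenvector asymptotics}\label{sec:vectors}

We now turn to the bounded outliers of Theorem~\ref{thm:stairs}(ii). Fix $a\leq s$. The estimated plane is spanned by the real and imaginary parts of an eigenvector for $\lambda_{N_{q-1}+a}$. Let $\widehat\Pi$ be the orthogonal projection onto it.

\begin{Th}\label{thm:plane}
In the setting of Theorem~\ref{thm:stairs}, suppose that $\omega_a(g_a)$ is a simple eigenvalue of $g_a^2\Gamma_q(g_a)$ with a real unit eigenvector $\xi$. Set
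\[
v_n=\frac1{\sqrt n}\Bigl(\sum_b\xi_b\,p_{N_{q-1}+b}(\beta_\ell)\Bigr)_{\ell=1}^n,\qquad
c^2=-\frac{2g_a\rho'(g_a)}{h\omega_a'(g_a)}>0.
\]
Then $\|v_n\|\to1$ and, for all deterministic unit vectors $x_n,x_n'\in\R^n$,
\begin{equation}\label{eq:plane}
x_n^\top\bigl(\widehat\Pi-c^2v_nv_n^\top\bigr)x_n'\longrightarrow0.
\end{equation}
In particular, the squared canonical correlations between the estimated plane and any deterministic plane containing $v_n$ converge to $c^2$ and $0$. Those between the planes estimated from two independent samples converge to $c^4$ and $0$.
\end{Th}

The eigenvector $\xi$ can always be chosen real if $q=1$ or $d=1$. For $q=1$, simplicity means that $h_a$ is a simple eigenvalue of $h\Cov(\nu)$, and $v_n$ is the corresponding principal component of the demeaned loadings. If also $\gamma=0$, then
\[
c^2=1-h_*/h_a=1-\sigma^2/\theta_a^2
\]
in the notation of \eqref{eq:long}. The accuracy formula of \citet{BEF} is then correct for one axis, but that axis estimates a risk loading. The other axis is asymptotically orthogonal to every deterministic vector.

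\section{Numerical illustration}\label{sec:num}

We evaluate the limits at $n=447$ and $T=3177$, the dimensions in \citet[Section~5.1]{BEF}. This is a substitution into asymptotic formulas, not a new analysis of the data.

Here $\gamma\approx0.375$ and $g_*\approx1.664$. On the scale of $\ii X_n$, the bulk has standard deviation $\gamma/\sqrt3\approx0.22$, compared with the reported $0.2$. The leading phantom is $n/\sqrt{3T}\approx4.58$, compared with the reported largest eigenvalue $6.49$. From \eqref{eq:omega},
\[
1-\gamma^2g_*^2/\pi^2\leq4g_*^2h_*\Var\varphi(\eps)\leq1,
\]
so $7.0<h_*<7.4$ for standard Gaussian $\eps$. Consider eleven sectors of equal size, with within-sector correlation $\varrho$ net of the market. Ten of the $h_a$ then equal $n\varrho/(11(1-\varrho))$, which exceeds $h_*$ as soon as $\varrho\geq0.16$. Theorem~\ref{thm:weak} gives eleven phantoms, and Theorem~\ref{thm:strong} gives the same count. Thus, about ten outlying pairs are to be expected even if no stock outperforms another. This does not show that the data contain no signal.

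\section{Conclusion}\label{sec:concl}

Under a standard model of returns, the sampling error of an outperformance matrix has a skew-symmetric factor structure of its own. Neither a good semicircle fit nor an interpretable eigenplane is therefore evidence of outperformance. Splitting the dates into two halves offers two checks. Theorem~\ref{thm:plane} predicts one vanishing canonical correlation between the two estimates of a phantom plane. Also, if $\widehat u,\widehat v$ come from the first half and $X_n'$ from the second, then $\widehat u^\top X_n'\widehat v$ has conditional mean $\widehat u^\top(\E X_n)\widehat v$, which is zero in our model.

All our results are of first order. The fluctuations of phantom eigenvalues and the effect of unequal idiosyncratic volatilities remain open.

\appendix

\section{Preliminaries and general estimates}\label{app:prelim}

Assumptions~\ref{ass:1} and~\ref{ass:2} hold throughout the Appendix. This section represents $H_n$ as a finite-rank perturbation of a matrix $W$ and estimates the norm and resolvent of $W$. Sections~\ref{app:values} and~\ref{app:planes} deduce the theorems. Constants $C$ do not depend on $n$ and may change from line to line.

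\subsection{Notation and algebraic preliminaries}

The variables $U_{t\ell}=F(\eps_{t\ell})$ are i.i.d.\ uniform on $(0,1)$. For $|x|<1$, let $\saw(x)=\sign(x)-2x$, so that
\[
\ii\saw(x)=\sum_{m\neq0}\frac{e^{2\pi\ii mx}}{\pi m}.
\]
Set $M=\lceil\log^3n\rceil$, and let $\saw_M$ be the partial sum over $0<|m|\leq M$. These partial sums are uniformly bounded, and $\int_0^1(\saw-\saw_M)^2\leq C/M$. With $m$ in the same range and $a\leq N_q$, define
\begin{gather*}
D=\diag\Bigl(\frac1{\pi m}\Bigr),\qquad (V_t)_{\ell m}=\frac{e^{2\pi\ii mU_{t\ell}}}{\sqrt n},\qquad (A_t)_{ma}=Q_a(f_t)\widehat\chi_{j(a)}(m),\\
W=\gamma_n\sum_tV_tDV_t^*,\quad Y=\frac1{\sqrt T}\sum_tV_tA_t,\quad P_{\ell a}=\frac{p_a(\beta_\ell)}{\sqrt n},\quad S=\diag\bigl(\sqrt n\,\delta_n^{j(a)}\bigr).
\end{gather*}
Then $W_{k\ell}=\ii(nT)^{-1/2}\sum_t\saw_M(U_{tk}-U_{t\ell})$, the matrix $Y$ is real, and $P^\top P\to I$. For deterministic $B$,
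\begin{equation}\label{eq:EV}
\E V_t=0,\qquad \E V_t^*V_t=I,\qquad \E V_tBV_t^*=n^{-1}\Tr(B)I.
\end{equation}
We also set
\[
R_n(g)=\gamma_n^{-1}\Tr\bigl[D(I-\gamma_ngD)^{-1}\bigr]=\sum_{m=1}^M\frac{2g}{\pi^2m^2-\gamma_n^2g^2},
\]
which converges to $R(g)$ locally uniformly in $|g|<\pi/\gamma$.

\begin{lem}\label{lem:edge}
The measure $\mu$ exists and is symmetric, and $\max\supp\mu=\rho_*$. On $(\rho_*,\infty)$, the function $g_\mu$ is the inverse of $\rho|_{(0,g_*)}$, and $|g_\mu(z)|<g_*$ for $|z|>\rho_*$. The analogous statements hold with $R_n$ in place of $R$.
\end{lem}

\begin{proof}
The Taylor coefficients of $R(g)/g$ are the moments of the finite, symmetric, compactly supported measure with masses $(\pi m)^{-2}$ at $\gamma/(\pi m)$, $m\neq0$. The free L\'evy--Khintchine formula \citep[Lecture~13]{NS} gives a symmetric compactly supported $\mu$. Its moments are nonnegative. By Pringsheim's theorem, $\max\supp\mu$ is the first singularity of $g_\mu$ met on the real axis coming from $+\infty$. The inverse of $\rho|_{(0,g_*)}$ agrees with $g_\mu$ near $+\infty$, is analytic on $(\rho_*,\infty)$, and has an unbounded derivative at $\rho_*$. This identifies the endpoint. Nonnegativity of the moments also gives $|g_\mu(z)|\leq g_\mu(|z|)$. The proof for $R_n$ is the same.
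\end{proof}

\begin{lem}\label{lem:Gamma}
The matrix $\Gamma(g)$ is positive definite for $0\leq g<\pi/\gamma$. The derivative of $g^2\Gamma_q(g)$ is positive definite for $0<g<\pi/\gamma$.
\end{lem}

\begin{proof}
We first show that the variables $Q_a(f)\chi_{j(a)}(F(\eps))$ are linearly independent. Since $F$ is not a polynomial, no $\chi_j$ vanishes identically. The polynomial $Q_a$ is homogeneous of degree $j(a)$, and the support of $f$ has nonempty interior. A vanishing combination with coefficients $c_a$ therefore gives $\sum_{j(a)=j}c_aQ_a\equiv0$ for every $j$. Then $\sum_{j(a)=j}c_ap_a$ is orthogonal to all the functions $(\beta^\top f)^j$, which span the homogeneous polynomials of degree $j$. It is also orthogonal to polynomials of lower degree, so it is zero.

By \eqref{eq:Gamma}, $\Gamma(g)$ is a Gram matrix of these variables, with positive weights $1/(1-x_m)$ on the Fourier modes, where $x_m=\gamma g/(\pi m)<1$. So is $(g^2\Gamma(g))'$, with weights $g(2-x_m)/(1-x_m)^2$. Both are thus positive definite. Finally, $(g^2\Gamma_q)^{-1}$ is a diagonal block of $(g^2\Gamma)^{-1}$, so its derivative is negative definite.
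\end{proof}

\subsection{Standard probabilistic tools}

Let $\mathcal X=\sum_i\mathcal Z_i$ be a sum of independent centered Hermitian $N\times N$ matrices, $N\geq2$, and let $\bar\sigma^2=\|\E\mathcal X^2\|$.

\begin{lem}[{\citealp[Theorem~I]{Tropp}}]\label{lem:tropp}
For a universal constant $C$,
\[
\bigl(\E\|\mathcal X\|^2\bigr)^{1/2}\leq C\bar\sigma\sqrt{\log N}+C\log N\,\bigl(\E\max_i\|\mathcal Z_i\|^2\bigr)^{1/2}.
\]
\end{lem}

Write the Gaussian Hermitian matrix with the same covariance as $\mathcal X$ in the form $\sum_i\eta_iB_i$, with independent standard real Gaussians $\eta_i$. The free model $\mathcal X_{\rm free}$ is obtained by replacing the $\eta_i$ with free standard semicircular elements of a $C^*$-probability space with faithful trace $\tau$. It satisfies $\|\mathcal X_{\rm free}\|\leq2\bar\sigma$. When $\|B^{-1}\|$ is small, $\mathcal G=(\mathrm{id}\otimes\tau)(B-\mathcal X_{\rm free})^{-1}$ solves
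\begin{equation}\label{eq:dyson}
\mathcal G=\bigl(B-\E[\mathcal X\mathcal G\mathcal X]\bigr)^{-1};
\end{equation}
see \citet{HTh} and \citet{BBvH}.

\begin{lem}[{\citealp[Section~2.3.2]{BvH}}]\label{lem:bvh}
Suppose $\|\mathcal Z_i\|\leq\bar r$, and let $\bar v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. For deterministic Hermitian $B$ and $u\geq0$, with probability at least $1-2Ne^{-u}$, every eigenvalue of $B+\mathcal X$ lies within
\[
C\bigl(\bar v^{1/2}\bar\sigma^{1/2}(\log N)^{3/4}+\bar vu^{1/2}+\bar r^{1/3}\bar\sigma^{2/3}u^{2/3}+\bar ru\bigr)
\]
of the spectrum of $B+\mathcal X_{\rm free}$. The constant $C$ is universal.
\end{lem}

\subsection{Reduction to a finite-rank perturbation}

Set $\Lambda(x)=2\E F(\eps+x)-1$. This function is odd, because the difference of two independent copies of $\eps$ is symmetric. Let
\[
\psi(e,x)=2F(e+x)-1-\tfrac12\Lambda(x),\qquad \psi_j=\partial_x^j\psi.
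\]
Each $\psi_j$ is bounded, and $\E\psi_j(\eps,x)=\Lambda^{(j)}(x)/2$. By the symmetry of $f$,
\begin{equation}\label{eq:centered}
\E\bigl[Q(f)\psi_j(\eps,b^\top f)\bigr]=0
\end{equation}
for every $b\in\R^d$ and every homogeneous polynomial $Q$ of degree $j$. With $x=\delta_n(\beta_k-\beta_\ell)^\top f_t$, the Hoeffding decomposition conditional on $f_t$ reads
\[
\sign(r_{tk}-r_{t\ell})=(\mathcal S_t)_{k\ell}+\psi(\eps_{tk},x)-\psi(\eps_{t\ell},-x).
\]
Here $\mathcal S_t$ is skew-symmetric. For $k\neq\ell$ and given $f_t$, its entry is the orthogonal projection of the left-hand side onto the functions of $(\eps_{tk},\eps_{t\ell})$ that are centered in each variable. Summing over $t$ gives
\begin{equation}\label{eq:hoeffding}
H_n=\frac{\ii}{\sqrt{nT}}\sum_t\mathcal S_t+\ii(L-L^\top),\qquad
L_{k\ell}=\frac1{\sqrt{nT}}\sum_t\psi\bigl(\eps_{tk},\delta_n(\beta_k-\beta_\ell)^\top f_t\bigr).
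\end{equation}

\begin{lem}\label{lem:degenerate}
The first term in \eqref{eq:hoeffding} is $O_\P(\log n)$. Under Assumption~\ref{ass:3}, it equals $W+o_\P(1)$.
\end{lem}

\begin{proof}
Let $\Delta_t$ be either $\mathcal S_t$ or $\mathcal S_t-(\saw_M(U_{tk}-U_{t\ell}))_{k,\ell}$. Its entries are bounded and conditionally centered in each variable, so $\E\Delta_t\Delta_t^\top$ is diagonal. For $\mathcal Z_t=\ii\Delta_t/\sqrt{nT}$ we obtain
\[
\bar\sigma^2\leq\max_{k,\ell}\E(\Delta_t)_{k\ell}^2,\qquad \|\mathcal Z_t\|^2\leq\gamma_n^2\eta_t,\qquad \eta_t:=n^{-2}\|\Delta_t\|_{\rm F}^2\leq C.
\]
The first claim follows from Lemma~\ref{lem:tropp}.

Take now the second choice of $\Delta_t$. Given $f_t$, the signs of $r_{tk}-r_{t\ell}$ and $\eps_{tk}-\eps_{t\ell}$ differ with probability at most $C\delta_n\|f_t\|$. The projection of the latter sign is $\saw(U_{tk}-U_{t\ell})$. Therefore
\[
\E[(\Delta_t)_{k\ell}^2\mid f_t]\leq C(\delta_n\|f_t\|+1/M),
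\]
where $\delta_n=O(n^{-1/(2q)})$. Changing one $\eps_{tk}$ changes $\eta_t$ by $O(1/n)$. The bounded differences inequality, conditional on $f_t$, gives $\eta_t\leq C/M+\eta_t'$, where $\eta'_t\geq0$ and $\|\eta_t'\|_{L^p}\leq C_pn^{-1/(2q)}$ for every $p$. Taking $p=4q$ and using $\gamma_n^2T^{1/p}=\gamma_n^{2-2/p}n^{1/p}$, we get
\[
\E\max_t\|\mathcal Z_t\|^2\leq C/M+C\gamma_n^2T^{1/p}n^{-1/(2q)}\leq C/M.
\]
Also $\bar\sigma^2\leq C/M$. The bound in Lemma~\ref{lem:tropp} is thus $O(\log n/\sqrt M)=o(1)$.
\end{proof}

\begin{propo}\label{prop:reduction}
Under Assumption~\ref{ass:3}, there is a real matrix $\widetilde Y=Y+o_\P(1)$ such that
\[
H_n=\widetilde H+o_\P(1),\qquad \widetilde H=W+\ii\bigl(\widetilde YSP^\top-PS\widetilde Y^\top\bigr).
\]
\end{propo}

\begin{proof}
By Lemma~\ref{lem:degenerate}, it remains to treat $L$. Taylor's formula gives
\[
\psi\bigl(\eps,\delta_n(\beta_k-\beta_\ell)^\top f\bigr)=\sum_{j=0}^q\delta_n^j\frac{(-\beta_\ell^\top f)^j}{j!}\psi_j(\eps,\delta_n\beta_k^\top f)+O\bigl(\delta_n^{q+1}\|f\|^{q+1}\bigr).
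\]
The remainder is centered by \eqref{eq:centered}. Its contribution to $L$ therefore has expected squared Frobenius norm $O(n\delta_n^{2q+2})=o(1)$. On $\supp\nu$ we can expand
\[
(-\beta^\top f)^j/j!=\sum_{a\leq N_j}Q_{aj}(f)p_a(\beta),
\]
where $Q_{aj}$ is homogeneous of degree $j$ and $Q_{a,j(a)}=Q_a$. Hence $L=Y'SP^\top+o_\P(1)$, with
\[
Y'_{ka}=\frac1{\sqrt{nT}}\sum_t\sum_{j=j(a)}^q\delta_n^{j-j(a)}Q_{aj}(f_t)\psi_j(\eps_{tk},\delta_n\beta_k^\top f_t).
\]
The inner sum differs from $Q_a(f_t)\psi_{j(a)}(\eps_{tk},0)$ by a centered variable with $L^2$ norm $O(\delta_n)$. Moreover, $\psi_j(\eps_{tk},0)=\chi_j(U_{tk})+\Lambda^{(j)}(0)/2$. Truncating the Fourier series of $\chi_j$ at $M$ makes another centered error, with $L^2$ norm $o(1)$. Computing expected squared Frobenius norms, we find
\[
Y'=Y''+e\eta^\top,\qquad Y''=Y+o_\P(1),\qquad \eta_a=\frac{\Lambda^{(j(a))}(0)}{2\sqrt T}\sum_tQ_a(f_t),
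\]
where $e=n^{-1/2}(1,\ldots,1)^\top$ is the first column of $P$. If $j(a)$ is even, then $\eta_a=0$. If it is odd, then $Q_a(f)$ is centered and $\eta_a=O_\P(1)$. In particular, $\eta_1=0$, so $y=-PS\eta/\sqrt n$ has norm $O_\P(\delta_n)$. The contribution of $e\eta^\top$ to $L-L^\top$ is
\[
e\eta^\top SP^\top-PS\eta e^\top=\sqrt n\,(ye^\top-ey^\top).
\]
Since $S_{11}=\sqrt n$, we obtain $\widetilde Y$ by adding $y$ to the first column of $Y''$.
\end{proof}

We cannot replace $\widetilde Y$ by $Y$ in $\widetilde H$, because $S$ is unbounded. The arguments below use only $\widetilde Y-Y=o_\P(1)$.

\subsection{The norm of the unperturbed matrix}

\begin{lem}\label{lem:norm}
For every $\epsilon>0$, $\P(\|W\|>\rho_*+\epsilon)\to0$.
\end{lem}

\begin{proof}
By passing to subsequences, it is enough to consider two cases. In both we apply Lemma~\ref{lem:bvh} with $u=\log^2n$.

Suppose first that $\gamma_n\leq n^{-1/100}$, so that $\gamma=0$ and $\rho_*=2/\sqrt3$. View $W$ as a sum over $t$. Its entries above the diagonal are uncorrelated, with variance at most $1/(3n)$. Thus $\bar\sigma^2\leq1/3$, $\bar v^2\leq1/n$, and $\bar r\leq C\gamma_n$. The claim follows from $\|W_{\rm free}\|\leq2\bar\sigma$.

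Suppose next that $\gamma_n>n^{-1/100}$, so that $T\leq n^{1.02}$. Write $W=\mathcal VJ\mathcal V^*$ and set
\[
\mathcal V=\sqrt{\gamma_n}\,\bigl[V_1|D|^{1/2}\ \cdots\ V_T|D|^{1/2}\bigr],\qquad J=I_T\otimes\sign D,\qquad
\mathcal X=\begin{pmatrix}0&\mathcal V\\ \mathcal V^*&0\end{pmatrix}.
\]
The matrix $\mathcal X$ is a sum of independent centered terms indexed by $(t,\ell)$. They occupy disjoint sets of entries and have squared Frobenius norm $2\gamma_n\Tr|D|/n$. Hence $\bar r^2,\bar v^2\leq C(\log n)/n$. For a scalar $b$ and a diagonal matrix $\Xi$, \eqref{eq:EV} gives
\begin{equation}\label{eq:cov}
\E\bigl[\mathcal X\diag(bI,I_T\otimes\Xi)\mathcal X\bigr]=\diag\bigl(\gamma_n^{-1}\Tr(|D|\Xi)I,\ \gamma_nb\,I_T\otimes|D|\bigr).
\end{equation}
In particular, $\bar\sigma^2\leq Cn^{1/100}\log n$, and the distance in Lemma~\ref{lem:bvh} is at most $n^{-1/7}$ for large $n$.

Let $\mathcal V_{\rm free}$ be the upper right block of $\mathcal X_{\rm free}$, and let $w=\mathcal V_{\rm free}J\mathcal V_{\rm free}^*$. Apply \eqref{eq:dyson} with $B=\sqrt z\diag(I,J)$ and large $z>0$. The upper left block of $(B-\mathcal X_{\rm free})^{-1}$ is $\sqrt z(z-w)^{-1}$. The right-hand side of \eqref{eq:dyson} is a contraction near zero, and it preserves the form of the matrices in \eqref{eq:cov}. Thus $\mathcal G=\diag(\sqrt z\,gI,I_T\otimes\Xi)$, where $g$ is the normalized trace of $(z-w)^{-1}$. The lower block of \eqref{eq:dyson} gives $\Xi=z^{-1/2}(\sign D-\gamma_ng|D|)^{-1}$, and the upper block then gives $1/g=z-R_n(g)$. So the distribution of $w$ has $R$-transform $R_n$. Since the trace is faithful, Lemma~\ref{lem:edge} yields, for large $n$,
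\[
\|w\|\leq1/g_*+R_n(g_*)\leq\rho_*+\epsilon/2.
\]

Let $x\geq\rho_*+\epsilon$ and $B_x=\diag(xI,J)$. By block inversion, for large $n$,
\[
\|(B_x+\mathcal X_{\rm free})^{-1}\|\leq1+2(1+2\bar\sigma)^2/\epsilon\leq n^{1/50}.
\]
Apply Lemma~\ref{lem:bvh} at each point of a grid of mesh $1/n$ in $[\rho_*+\epsilon,n^2]$. By a union bound, with probability tending to one, all eigenvalues of $B_x+\mathcal X$ have modulus at least $n^{-1/50}/2$ at every grid point. Then $B_x+\mathcal X$ is invertible on the whole interval, and so is its Schur complement $x-W$. Since $\|W\|\leq C\gamma_nT\leq n^2$ and the spectrum of $W$ is symmetric, the lemma follows.
\end{proof}

\subsection{General resolvent estimates}

Let $G=G(z)=(z-W)^{-1}$. The next result accounts for the dependence between $W$ and $Y$.

\begin{propo}\label{prop:iso}
Let $x,x'\in\C^n$ be deterministic unit vectors, and write $g=g_\mu(z)$. Uniformly on compact subsets of $\{|z|>\rho_*\}$,
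\[
n^{-1}\Tr G\to g,\qquad x^*Gx'-g\,x^*x'\to0,\qquad Y^\top Gx\to0,\qquad Y^\top GY\to g\Gamma(g).
\]
Moreover, $Y^\top x\to0$ and $Y^\top Y\to\Gamma(0)$.
\end{propo}

\begin{proof}
Write $\eta=O_*(b_n)$ if the $L^p$ norm of $\|\eta\|$ is $O(n^\epsilon b_n)$ for all $p$ and $\epsilon>0$. Powers of $M$ are absorbed in this notation. We have $\|V_t\|_{\rm F}^2=2M$ and $A_t=O_*(1)$, and Rosenthal's inequality gives $Y=O_*(1)$. Fix $z$ with $|\operatorname{Im}z|\geq C_0$, where $C_0$ is a large constant. Set $\bar g=\E n^{-1}\Tr G$ and $K=(I-\gamma_n\bar gD)^{-1}$, so that $|\bar g|\leq1/C_0$ and $\|K\|\leq2$.

\smallskip\noindent\textit{Removing one date.}
Let $G_t$ be the resolvent of $W-\gamma_nV_tDV_t^*$, and let $\mathcal N_t=V_t^*GV_t$, so that $\|\mathcal N_t\|\leq2M$. The resolvent identity gives
\begin{equation}\label{eq:res}
V_t^*G=(I+\gamma_n\mathcal N_tD)V_t^*G_t,\qquad G-G_t=\gamma_nG_tV_tD(I+\gamma_n\mathcal N_tD)V_t^*G_t.
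\end{equation}
Thus $|\Tr(G-G_t)|\leq CM^2\gamma_n$. Since $\sqrt T\gamma_n=\sqrt n$, the bounded differences inequality shows that $n^{-1}\Tr G$ and $n^{-1}\Tr G_t$ equal $\bar g+O_*(n^{-1/2})$. The rows of $V_t$ are independent and centered. For any $y=O_*(1)$ independent of $V_t$,
\begin{equation}\label{eq:ld}
V_t^*y=O_*(n^{-1/2}),\qquad V_t^*G_tV_t=\bar gI+O_*(n^{-1/2}).
\end{equation}
The first bound is Hoeffding's inequality. The second follows by polarization from the bound $\|\zeta^*B\zeta-\Tr B\|_{L^p}\leq C_p\|B\|_{\rm F}$, valid for vectors $\zeta$ with independent, bounded, standardized entries \citep[Lemma~B.26]{BS}. Substituting \eqref{eq:ld} into $\mathcal N_t=(I+\gamma_n\mathcal N_tD)V_t^*G_tV_t$ and then using \eqref{eq:res}, we obtain
\begin{equation}\label{eq:key}
\mathcal N_t=\bar gK+O_*(n^{-1/2}),\qquad V_t^*G=\bigl(K+O_*(T^{-1/2})\bigr)V_t^*G_t.
\end{equation}
Taking adjoints at $\bar z$ gives the analogous formula for $GV_t$.

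\smallskip\noindent\textit{Variances.}
Let each of $y,y'$ be a deterministic unit vector or a column of $Y$. Write $y=y^{(t)}+y_t$, where $y_t$ is zero in the first case and the corresponding column of $T^{-1/2}V_tA_t$ in the second. By \eqref{eq:res}--\eqref{eq:key},
\[
y^*Gy'-y^{(t)*}G_ty'^{(t)}=O_*\bigl(\gamma_n/n+(nT)^{-1/2}+1/T\bigr)=O_*\bigl((nT)^{-1/2}\bigr).
\]
The subtracted term does not depend on date $t$. The Efron--Stein inequality therefore gives $\Var(y^*Gy')=O_*(1/n)$.

\smallskip\noindent\textit{Means.}
Using $zG-I=WG$, then \eqref{eq:ld} and \eqref{eq:key}, and finally \eqref{eq:EV}, we get
\begin{align*}
z\E x^*Gx'-x^*x'&=\gamma_n\sum_t\E\bigl[x^*V_tDKV_t^*G_tx'\bigr]+O_*\bigl(\gamma_n\sqrt T/n\bigr)\\
&=R_n(\bar g)\E x^*Gx'+o(1),
\end{align*}
uniformly in $x,x'$. Averaging over coordinate vectors gives $z\bar g=1+\bar gR(\bar g)+o(1)$. The value $g_\mu(z)$ solves this equation without the error term, and $g\mapsto gR(g)$ is $1$-Lipschitz on $|g|\leq1/C_0$. Hence $\bar g\to g_\mu(z)$ and $\E x^*Gx'=g_\mu(z)x^*x'+o(1)$. Similarly,
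\[
\E Y^\top Gy'=\frac1{\sqrt T}\sum_t\E\bigl[A_t^*KV_t^*G_ty'^{(t)}\bigr]+\frac1{\sqrt T}\sum_t\E\bigl[A_t^*V_t^*Gy_t'\bigr]+O_*(n^{-1/2}).
\]
The first sum vanishes, because $V_t$ is centered and independent of the other terms in each product. The second vanishes for deterministic $y'$. Letting $y'$ run over the columns of $Y$ and using \eqref{eq:key}, we obtain
\[
\E Y^\top GY=\bar g\,\E[A_1^*KA_1]+o(1)\longrightarrow g_\mu(z)\Gamma(g_\mu(z)).
\]

\smallskip\noindent\textit{Extension in $z$.}
We have proved the four limits for each $z$ with $|\operatorname{Im}z|\geq C_0$. By Lemmas~\ref{lem:edge} and~\ref{lem:norm}, with probability tending to one the differences between their two sides are holomorphic on $\{|z|>\rho_*+\epsilon\}$, and their suprema there are $O_\P(1)$. By Montel's theorem and the identity theorem, a holomorphic function with a given bound is small on a given compact set once it is small enough at a suitable finite set of points with $|\operatorname{Im}z|\geq C_0$. This gives the uniform convergence. The last two claims follow by integrating over a large circle.
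\end{proof}

\section{Eigenvalue asymptotics}\label{app:values}

Proposition~\ref{prop:bulk} follows from Lemma~\ref{lem:edge} and Propositions~\ref{prop:reduction} and~\ref{prop:iso}, since perturbations of bounded rank or vanishing norm do not change the limiting spectral distribution.

\subsection{Outlier locations: proof of Theorem~\ref{thm:stairs}}

By Weyl's inequality, it suffices to consider $\widetilde H$. If $h=0$, the columns with $j(a)=q$ contribute $o_\P(1)$ to it, and we delete the corresponding indices from $P$, $\widetilde Y$, $S$, and $\Gamma$. Let $N$ be the number of remaining indices. Then
\[
\widetilde H=W+\mathcal U\Theta\mathcal U^*,\qquad \mathcal U=[P\ \ \widetilde Y],\qquad \Theta=\begin{pmatrix}0&-\ii S\\ \ii S&0\end{pmatrix}.
\]

\smallskip\noindent\textit{Part (i).}
Since $W=O_\P(1)$, we may work with $\mathcal U\Theta\mathcal U^*$. Its nonzero eigenvalues are those of $(\mathcal U^*\mathcal U)^{1/2}\Theta(\mathcal U^*\mathcal U)^{1/2}$. Proposition~\ref{prop:iso} gives $\mathcal U^*\mathcal U\to\diag(I,\Gamma(0))$. By Ostrowski's theorem, congruence by a matrix tending to $I$ multiplies each ordered eigenvalue by $1+o(1)$. The squared positive eigenvalues are therefore asymptotically equivalent to the eigenvalues of $S\Gamma(0)S$.

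Block elimination gives $\Gamma(0)=B\Gamma^\circ B^\top$, where $\Gamma^\circ=\diag(\Gamma_0(0),\Gamma_1(0),\ldots)$ and $B$ is block lower triangular with identity diagonal blocks. Thus
\[
S\Gamma(0)S=(SBS^{-1})(S\Gamma^\circ S)(SBS^{-1})^\top.
\]
Since $\delta_n\to0$, we have $SBS^{-1}\to I$. A second application of Ostrowski's theorem reduces the problem to $S\Gamma^\circ S$, whose diagonal blocks are $n\delta_n^{2j}\Gamma_j(0)$. This proves (i).

\smallskip\noindent\textit{Part (ii).}
The matrix $S^{-1}$ converges to the diagonal matrix $\Sigma$ with entries $0$ for $j(a)<q$ and $h^{-1/2}$ for $j(a)=q$. By Proposition~\ref{prop:iso}, with $g=g_\mu(z)$,
\begin{equation}\label{eq:K}
\mathcal U^*G(z)\mathcal U-\Theta^{-1}\longrightarrow\mathcal K(g)=\begin{pmatrix}gI&\ii\Sigma\\-\ii\Sigma&g\Gamma(g)\end{pmatrix},
\end{equation}
locally uniformly in $|z|>\rho_*$. Let $n_+$ denote the number of positive eigenvalues. For real $z>\|W\|$, count the negative eigenvalues of
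\[
\begin{pmatrix}z-W&\mathcal U\\ \mathcal U^*&\Theta^{-1}\end{pmatrix}
\]
through each of its two Schur complements. Since $\Theta$ has $N$ negative eigenvalues,
\[
N+n_+(\widetilde H-z)=n_+\bigl(\mathcal U^*G(z)\mathcal U-\Theta^{-1}\bigr).
\]

Now let $z>\rho_*$. Eliminating the block $gI$ from $\mathcal K(g)$ leaves $g\Gamma(g)-\Sigma^2/g$. The block of this matrix with $j(a)<q$ is positive definite. If $h>0$, eliminating it leaves $(hg^2\Gamma_q(g)-I)/(hg)$, and if $h=0$, nothing is left. By Lemmas~\ref{lem:edge} and~\ref{lem:Gamma}, $\mathcal K(g)$ is therefore invertible unless $z$ is one of the points $\rho(g_a)$, $a\leq s$. For every other $z>\rho_*$, with probability tending to one,
\[
n_+(\widetilde H-z)=N_{q-1}+\#\{a:h\omega_a(g)>1\}=N_{q-1}+\#\{a\leq s:\rho(g_a)>z\}.
\]
This gives the outlier limits and the bound $\lambda_{N_{q-1}+s+1}\leq\rho_*+o_\P(1)$. By Proposition~\ref{prop:bulk}, a positive fraction of the eigenvalues exceeds $\rho_*-\epsilon$, with probability tending to one. This gives the matching lower bound for every fixed index. \hfill$\Box$

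\subsection{Weak factors: proof of Theorem~\ref{thm:weak}}

Let $\bar\beta$ be the mean of $\nu$. Let $o_a$ be orthonormal eigenvectors of $\Cov(\nu)$ for its nonzero eigenvalues $\kappa_a$, and take $p_{1+a}(\beta)=\kappa_a^{-1/2}o_a^\top(\beta-\bar\beta)$. Then $Q_1=1$ and $Q_{1+a}(f)=-\sqrt{\kappa_a}\,o_a^\top f$, so $\Gamma(g)$ is diagonal. Since $\chi_0(u)=2u-1$, we have $\Gamma_0(0)=1/3$. Also $|\widehat\chi_1(m)|=2|\E[\varphi(\eps)e^{2\pi\ii mF(\eps)}]|$. Pairing $m$ with $-m$ in \eqref{eq:Gamma} gives $hg^2\Gamma_1(g)=\omega(g)\diag(h\kappa_a)$. The result is now the case $q=1$ of Theorem~\ref{thm:stairs}. \hfill$\Box$

\subsection{Pervasive factors: proof of Theorem~\ref{thm:strong}}

Set $A=(L-L^\top)/\sqrt n$. By Lemma~\ref{lem:degenerate}, $H_n=\ii\sqrt nA+O_\P(\log n)$. The entries of $L$ are centered with variance $O(1/n)$, so $\|A\|\leq\|A\|_{\rm F}=O_\P(1)$. This gives the upper bound on $\lambda_j$.

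For the lower bound, form $P$ from $p_1,\ldots,p_N$, where $N=N_\infty$ if this number is finite and $N=2j$ otherwise. Let $\mathcal F$ be generated by $f_1,\ldots,f_T$, and set
\[
L^\circ=L-\E[L\mid\mathcal F],\qquad Z=L^\circ P/\sqrt n.
\]
Let $\Pi$ be the projection onto the span of the columns of $P$ and $\E[A\mid\mathcal F]P$. It is $\mathcal F$-measurable and has rank at most $2N$. Given $\mathcal F$, the rows of $L^\circ$ are independent and centered, with bounded expected squared norms. Hence $\E\|\Pi L^\circ\|_{\rm F}^2\leq C$. It follows that $\Pi Z$ and $(L^\circ)^\top P/\sqrt n$ are $o_\P(1)$, and so
\begin{equation}\label{eq:AP}
(I-\Pi)AP=Z+o_\P(1).
\end{equation}

We have $Z_{ka}=(nT)^{-1/2}\sum_t\zeta_a^{\nu_n}(\beta_k,f_t,\eps_{tk})$, where
\[
\zeta_a^\nu(\beta,f,e)=\int p_a(b)\bigl[2F(e+(\beta-b)^\top f)-1-\Lambda((\beta-b)^\top f)\bigr]\nu(db).
\]
Given $\mathcal F$, the rows of $\sqrt nZ$ are independent with bounded fourth moments. Moreover, $\E[Z^\top Z\mid\mathcal F]$ is an average of $T$ bounded i.i.d.\ matrices. Two applications of Chebyshev's inequality and the weak convergence of $\nu_n$ give
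\[
Z^\top Z\longrightarrow\int\E\bigl[\zeta^\nu(\beta,f,\eps)\zeta^\nu(\beta,f,\eps)^\top\bigr]\nu(d\beta).
\]
We claim that the limit is positive definite. Let $(c_a)$ be in its kernel, and set $p=\sum_ac_ap_a$. Since $\varphi>0$, the function $x\mapsto\int p(b)F(x-b^\top f)\nu(db)$ is constant for almost every $f$. Differentiate in $x$ and take Fourier transforms. The transform of $\varphi$ does not vanish near zero, so $\int p(b)e^{\ii ub^\top f}\nu(db)=0$ for small $u$. Thus $\int p(b)(b^\top f)^i\nu(db)=0$ for all $i\geq0$ and almost every $f$. These polynomials in $f$ then vanish identically, so $p$ is orthogonal to all polynomials and all $c_a$ are zero.

By \eqref{eq:AP}, with probability tending to one the $N$ singular values of $(I-\Pi)AP$ exceed a positive constant. If $N_\infty=\infty$, the same follows for the $2j$th singular value of $A$, which is the $j$th eigenvalue of $\ii A$.

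If $N_\infty<\infty$, every function on $\supp\nu$ is a polynomial, so each row of $L$ lies in the column space of $P$. Relative to this space and its orthogonal complement,
\[
A=\begin{pmatrix}A_0&-B^\top\\ B&0\end{pmatrix},
\]
and the $N$ singular values of $B$ are bounded below by \eqref{eq:AP}. Restricting the second component to the range of $B$ removes only zero eigenvalues and makes $B$ square. The resulting $2N\times2N$ matrix has an inverse of norm $O_\P(1)$. Thus $\ii A$ has exactly $N_\infty$ positive eigenvalues, with probability tending to one, and their reciprocals are $O_\P(1)$. Weyl's inequality completes the proof. \hfill$\Box$

\section{Phantom planes: proof of Theorem~\ref{thm:plane}}\label{app:planes}

Here $h>0$. Let $P_q$ consist of the columns of $P$ of degree $q$, so that $v_n=P_q\xi$ and $\|v_n\|\to1$. Set $\Omega(g)=hg^2\Gamma_q(g)$. Its simple eigenvalue $h\omega_a(g)$ is analytic near $g_a$, and $\omega_a'(g_a)>0$ by Lemma~\ref{lem:Gamma}. Since $\rho'(g_a)<0$, we have $c^2>0$. Near $g_a$,
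\begin{equation}\label{eq:pole}
(I-\Omega(g))^{-1}=-\frac{\xi\xi^\top}{h\omega_a'(g_a)(g-g_a)}+\text{a holomorphic function}.
\end{equation}

Take a small circle around $\rho(g_a)$, and write $g=g_\mu(z)$. On this circle, $\mathcal K(g)$ is invertible. The upper left block of its inverse is
\[
\bigl(gI-g^{-1}\Sigma\Gamma(g)^{-1}\Sigma\bigr)^{-1}=g^{-1}\diag\bigl(I,\ I-(I-\Omega(g))^{-1}\bigr),
\]
because the block of $\Gamma^{-1}$ of degree $q$ is $\Gamma_q^{-1}$. The Woodbury identity reads
\[
(z-\widetilde H)^{-1}=G-G\mathcal U\bigl(\mathcal U^*G\mathcal U-\Theta^{-1}\bigr)^{-1}\mathcal U^*G.
\]
By Theorem~\ref{thm:stairs} and simplicity, with probability tending to one the circle stays at a fixed positive distance from the spectra of $H_n$ and $\widetilde H$, and $\lambda_{N_{q-1}+a}$ is the only eigenvalue of $H_n$ inside it. The two resolvents thus differ by $o_\P(1)$ on the circle. Proposition~\ref{prop:iso} and \eqref{eq:K} give, uniformly there,
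\[
x_n^\top(z-H_n)^{-1}x_n'=g\,x_n^\top\bigl[I-PP^\top+P_q(I-\Omega(g))^{-1}P_q^\top\bigr]x_n'+o_\P(1).
\]
Integrate over the circle, using \eqref{eq:pole} and $g_\mu'(\rho(g_a))=1/\rho'(g_a)$. For a unit eigenvector $\widehat w$ associated with $\lambda_{N_{q-1}+a}$, we obtain
\[
x_n^\top\widehat w\widehat w^*x_n'=\tfrac12c^2\,x_n^\top v_nv_n^\top x_n'+o_\P(1).
\]
The complex conjugate of $\widehat w$ is an eigenvector for the opposite eigenvalue, and is therefore orthogonal to $\widehat w$. Hence $\widehat\Pi$ is the sum of $\widehat w\widehat w^*$ and its complex conjugate. This proves \eqref{eq:plane}.

Let the columns of an $n\times2$ matrix $B$ be an orthonormal basis of another plane. The squared canonical correlations are the eigenvalues of $B^\top\widehat\Pi B$. For deterministic $B$, \eqref{eq:plane} shows that they equal $c^2\|B^\top v_n\|^2+o_\P(1)$ and $o_\P(1)$. If the plane contains $v_n$, then $\|B^\top v_n\|\to1$. Since \eqref{eq:plane} holds for all deterministic sequences, it also holds for unit vectors independent of the sample. For a plane estimated from an independent sample, \eqref{eq:plane} applied to that sample gives $\|B^\top v_n\|^2\to c^2$, and the limits are $c^4$ and $0$. \hfill$\Box$

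\begin{thebibliography}{99}
\small
\bibitem[Bai and Silverstein(2010)]{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.
\bibitem[Baik et~al.(2005)]{BBP} J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Bandeira et~al.(2017)]{BLR} A.~S. Bandeira, A.~Lodhia, and P.~Rigollet. Mar\v{c}enko--Pastur law for Kendall's tau. \emph{Electron. Commun. Probab.}, 22, 2017.
\bibitem[Bandeira et~al.(2023)]{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.
\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN} F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227, 2011.
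\bibitem[Bouchaud et~al.(2026)]{BBES} J.-P. Bouchaud, P.~Bousseyroux, T.~Espana, and M.~Smerlak. Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence. arXiv:2607.25486, 2026.
\bibitem[Brailovskaya and van Handel(2024)]{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.}, 34, 2024. arXiv:2201.05142.
\bibitem[Bykhovskaya et~al.(2026)]{BEF} A.~Bykhovskaya, T.~Espana, and J.~Fan. Skew-symmetric factor models. arXiv:2611.28301, 2026.
\bibitem[Ejsmont and Lehner(2020)]{EL} W.~Ejsmont and F.~Lehner. The free tangent law. arXiv:2004.02679, 2020.
\bibitem[Feldman(2023)]{Feldman} M.~J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040, 2023.
\bibitem[Friedman(1937)]{Friedman} M.~Friedman. The use of ranks to avoid the assumption of normality implicit in the analysis of variance. \emph{J. Amer. Statist. Assoc.}, 32, 1937.
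\bibitem[Haagerup and Thorbj{\o}rnsen(2005)]{HTh} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.}, 162, 2005.
\bibitem[Harrison-Trainor(2020)]{HT} M.~Harrison-Trainor. An analysis of random elections with large numbers of voters. arXiv:2009.02979, 2020.
\bibitem[Hoeffding(1948)]{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem[Moniri et~al.(2024)]{MLHD} B.~Moniri, D.~Lee, H.~Hassani, and E.~Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. In \emph{Proceedings of ICML}, 2024.
\bibitem[Nica and Speicher(2006)]{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem[Onatski and Wang(2021)]{OW} A.~Onatski and C.~Wang. Spurious factor analysis. \emph{Econometrica}, 89, 2021.
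\bibitem[Qiu et~al.(2023)]{QLY} J.~Qiu, Z.~Li, and J.~Yao. Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. arXiv:2309.00870, 2023.
\bibitem[Tropp(2015)]{Tropp} J.~A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711, 2015.
\bibitem[Zhao(2026)]{Zhao} G.~Zhao. A two-spectrum deterministic equivalent for random skew-kernel matrices. arXiv:2611.23095, 2026.
\end{thebibliography}
\end{document}
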